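# The Sparsity Cost of Ridge Shrinkage in Super-Resolution Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-ridge ($l_0+l_2$) penalty is meant to give accurate and parsimonious fits on coherent frequency dictionaries. We determine how far this is possible for $N$ uniform samples and $D\ge2N$ frequency bins. Let the signal have $k\le N/2$ grid frequencies, with normalized Gram matrix bounded below by $\mu\in[0,1/10]$. Let $\eta\in(0,1]$ be the ridge level, and put $G=\min\{k,\log(1/\mu)\}$. For any fixed $\alpha\in(0,1)$, order $k+kG/\log(1+1/\eta)$ frequencies reduce the ridge-penalized squared error to $O(\eta^{1-\alpha})$ times the signal energy. When $kG\le N/8$, explicit signals need this many just to halve it. Now let $\mu=0$ and $k\le N^{1/2-\epsilon}$, let the grid size and signal-to-noise ratio be polynomial in $N$, and let $\eta=N^{-b}$ with $b$ a large constant. The global hard-ridge minimizer then has worst-case squared prediction error of exact order $\sigma^2(k^2+k\log N)$ at its best threshold, while the pure $l_0$ penalty attains $O(\sigma^2k\log N)$.

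## I. Introduction

Super-resolution spectral estimation fits a short record by a few sinusoids chosen from a fine frequency grid. Adjacent atoms on such a grid are nearly parallel, so least-squares amplitudes can be huge even when the frequencies are correct. She, Wang, Li and Wu [1] address this with **group iterative spectrum thresholding** (GIST). Its **hard-ridge** penalty [2] has an $l_0$ part to select frequencies and an $l_2$ part to stabilize their amplitudes. They set two objectives, accurate prediction (**O1**) and a parsimonious spectrum (**O2**), and argue that the penalty largely dispenses with coherence conditions.

Two points are left open. (a) The selection guarantee [1, Theorem 2(ii)] requires the ridge level $\eta$ to be at most the smallest eigenvalue $\mu$ of the Gram matrix of the true atoms. For clustered frequencies $\mu$ can be exponentially small, and then almost no shrinkage is allowed. (b) When $\eta\gg\mu$, a ridge fit on the true frequencies can lose nearly all of the signal. The estimator may compensate by selecting *other* frequencies, and the question is how many it needs.

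We answer this question up to constant factors for uniformly sampled data. For $k$ true frequencies, in the parameter range stated in the abstract, the worst-case number is

$$
k\left(1+\frac{\min\{k,\log(1/\mu)\}}{\log(1+1/\eta)}\right).
$$

Thus, for the purposes of O1 and O2, the condition $\eta\le\mu$ can be weakened to $\eta\le\mu^{c}$ for any fixed $c>0$. When $\mu\ge e^{-k}$ it can be weakened no further. Without a condition on $\mu$, a fixed small ridge level squares the sparsity, and nothing worse happens however fine the grid is.

Section II gives the model and reviews earlier work. Section III presents the two bounds and their consequences for prediction and for iterative thresholding. Section IV concludes. The theorems are proved in the Appendices.

## II. Model Setup and the Collinearity Challenge

We observe $y_t=x_t+e_t$ for $1\le t\le N$, with $e\sim N(0,\sigma^2I)$. The dictionary $X$ has columns $\cos(\pi jt/D)$ and $\sin(\pi jt/D)$ for $0\le j\le D$, with the two vanishing sine columns removed. As in [1], $nz(\beta)$ is the set of frequencies with a nonzero coefficient group. The hard-ridge criterion is

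$$
F(\beta)=\|y-X\beta\|^2+\eta N\|\beta\|^2+\lambda^2|nz(\beta)|. \tag{1}
$$

Unlike [1], we treat frequency zero as an ordinary atom and do not standardize the columns. Our $\eta N$ corresponds to $\eta\tau_0^2$ there, so the hypothesis $\eta\le\mu N/\tau_0^2$ of [1] becomes $\eta\le\mu$.

Let $\mathcal S(k,\mu)$ consist of the signals $X_S\beta_S$ for which $S$ has at most $k$ frequencies and $X_S^TX_S\succeq\mu NI$. The case $\mu=0$ places no restriction on the frequencies. *Throughout the paper,*

$$
D\ge2N,\qquad 1\le k\le N/2,\qquad 0\le\mu\le1/10,\qquad 0<\eta\le1. \tag{2}
$$

Define

$$
G=\min\{k,\log(1/\mu)\},\qquad L=\log(1+1/\eta),\qquad K_*=k(1+G/L),
$$

and $\|\beta\|_\eta^2=\|X\beta\|^2+\eta N\|\beta\|^2$. Positive constants $c,C$ may change between occurrences. They are absolute unless a dependence is indicated.

Using the true coefficients in (1) costs up to $(\eta/\mu)\|x\|^2$ in ridge penalty. General analyses of subset selection with shrinkage, such as [3], likewise involve the size of these coefficients. Lower bounds for separable penalties are given in [4], but they concern unfavorable local minima on a specially built design. Ours concern the Fourier dictionary and apply to global minima.

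For separated frequencies, atomic norm denoising has squared error $O(\sigma^2k\log N)$ [5]. Ostrovskii [6] attains this order up to logarithmic factors without separation, by a tractable adaptive filter. The quadratic loss found below is therefore a property of the penalty and not of the estimation problem.

The closest work is on sums of sinusoids without a frequency gap. Such sums can concentrate on a fraction $k^{-2}$ of an interval, at its end [7], [8]. Chen, Kane, Price and Song [9] approximate them by modulated polynomials. Cai, Chen, Shao and Wang [10] reduce the number of terms to $\tilde O(k^3)$ at constant accuracy, given an extrapolation bound proved by Zhang [12]. In [11] they use nearly orthogonal clusters to shrink the spectral support of a tapered signal. The scale $k^2$ is thus familiar, and we do not claim it as new. The tapers in these works, however, have bandwidth growing with the inverse accuracy. To our knowledge, no matching bounds relating sparsity, coefficient size and $\mu$ were known.

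Our lower bound uses a uniform estimate of ridge leverage scores. Avron et al. [13] give one of order $s^5\log^3s$ in the statistical dimension $s$. For $K$ atoms we need, and prove, the order $K\log(1+1/\eta)$.

## III. The Cost of Shrinkage

### A. A lower bound

**Theorem 1.** *Assume (2) and $kG\le N/8$. There is a nonzero $x\in\mathcal S(k,\mu)$ such that, for all $\beta$,*

$$
\langle x,X\beta\rangle^2\le C\,\frac{|nz(\beta)|}{K_*}\,\|x\|^2\,\|\beta\|_\eta^2. \tag{3}
$$

*Consequently,*

$$
\|x-X\beta\|^2+\eta N\|\beta\|^2\ge\left(1-C\,\frac{|nz(\beta)|}{K_*}\right)\|x\|^2. \tag{4}
$$

The main example has about $k/G$ clusters of about $G$ frequencies each. They combine into a pulse of width $N/(kG)$ at the end of the record. Under the ridge penalty, $K$ sinusoids cannot form a pulse much narrower than $N/(KL)$, wherever their frequencies lie.

### B. A matching approximation

**Theorem 2.** *Assume (2) and let $0<\alpha<1$. For every $x\in\mathcal S(k,\mu)$ there is a $\beta$ with*

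$$
|nz(\beta)|\le C_\alpha K_*,\qquad \|x-X\beta\|^2+\eta N\|\beta\|^2\le C_\alpha\,\eta^{1-\alpha}\|x\|^2. \tag{5}
$$

We make three observations.

(i) Neither bound in (5) depends on $N$ or $D$, and there is no condition on correlations between relevant and irrelevant atoms.

(ii) In the range of Theorem 1, the transition is abrupt for small $\eta$. With $cK_*$ frequencies the worst-case criterion exceeds half the signal energy. With $C_\alpha K_*$ frequencies it falls to a fraction $C_\alpha\eta^{1-\alpha}$.

(iii) In the same range, $O(k)$ frequencies suffice if and only if $G=O(L)$.

*Remark.* Rounding the frequencies shows that (5), with $G=k$, also holds for an off-grid signal once the grid is fine enough for that signal.

### C. Statistical analysis

**Theorem 3.** *Assume (2).*

*(i) Let $\lambda^2=160\sigma^2\log D$, $0<\alpha<1$ and $x\in\mathcal S(k,\mu)$. With probability at least $1-1/D$, every global minimizer $\hat\beta$ of (1) satisfies*

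$$
\|X\hat\beta-x\|^2+\lambda^2|nz(\hat\beta)|\le C_\alpha\left(\sigma^2K_*\log D+\eta^{1-\alpha}\|x\|^2\right).
$$

*(ii) Fix $a\ge2$. Suppose $D\le N^a$, $kG\le N^{1-1/a}$ and $N\ge N_0(a)$. There is an $x\in\mathcal S(k,\mu)$ with $\|x\|^2=c_a\sigma^2K_*\log N$ for which the following holds with probability at least $1-C_aN^{-1/2}$. Simultaneously for all $\lambda\ge0$ and all ridge levels in $[\eta,1]$, every global minimizer of (1) satisfies*

$$
\|X\hat\beta-x\|^2>\|x\|^2/4.
$$

Because part (ii) is simultaneous, it covers any data-driven choice among these minimizers, including one made by the selective cross-validation of [1].

For example, take $\mu=0$ under the assumptions of (ii). Consider signals of energy at most $\sigma^2N^a$, and let $\eta=N^{-b}$ with $b\ge2a$ fixed. Part (i) with $\alpha=1/2$ matches part (ii), and the worst-case squared error has order

$$
\sigma^2(k^2+k\log N),
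$$

with constants depending on $a$ and $b$. Without the ridge term, inequality (17) of Appendix C gives $O(\sigma^2k\log N)$.

### D. Consequences for iterative thresholding

The lower bound also applies when coefficients are kept small by stopping an iteration.

**Corollary 1.** *Under the assumptions of Theorem 1, for each $B\ge1$ there is a nonzero $x\in\mathcal S(k,\mu)$ with the following property. If $\|x-X\beta\|\le\|x\|/2$ and $\sqrt N\|\beta\|\le B\|x\|$, then*

$$
|nz(\beta)|\ge ck\,(1+G/\log 2B).
$$

To see this, apply (3) with $\eta=B^{-2}$, noting that $\langle x,X\beta\rangle\ge\|x\|^2/2$ and $\|\beta\|_\eta^2\le4\|x\|^2$.

Started from zero, both the fitting and the screening algorithm of [1] compute $\xi^{(1)}=X^Ty/\tau_0^2$ and

$$
\xi^{(j+1)}=(1-\omega)\xi^{(j)}+\omega\left[\beta^{(j)}+X^T(y-X\beta^{(j)})/\tau_0^2\right].
$$

Here $\tau_0\ge\|X\|\ge\sqrt N$, and thresholding ensures $\|\beta^{(j)}\|\le\|\xi^{(j)}\|$. For $0<\omega\le1$, the range analyzed in [1], each step increases $\|\xi^{(j)}\|$ by at most $\|y\|/\tau_0$. Hence $\sqrt N\|\beta^{(j)}\|\le j\|y\|$.

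Corollary 1 now applies to noiseless data, with $B$ the number of iterations. Fitting every signal in $\mathcal S(k,\mu)$ to relative error $1/2$ with $Ak$ frequencies takes at least $\frac12e^{cG/A}$ iterations. This holds for all shrinkage rules and threshold schedules, including those with no ridge component.

## IV. Conclusions

On the uniformly sampled Fourier dictionary, ridge shrinkage absorbs collinearity by using more frequencies. The worst-case inflation factor has order $1+G/L$ when $kG\le N/8$. The difficult signals have large, nearly cancelling amplitudes, so the result is compatible with the gains from shrinkage reported in [1] for moderate amplitudes. Our theorems concern prediction and model size. They do not address exact support recovery, uneven sampling, or iterations with $\omega>1$.

## Appendix A: Proof of Theorem 1

We first record facts used in all three proofs. A vector $X\beta$ with $K$ frequencies is a sum $\sum_jc_je^{i\theta_jt}$ of at most $2K$ terms, with $\|\beta\|^2/2\le\|c\|^2\le\|\beta\|^2$. The smallest eigenvalue of the complex Gram matrix lies between that of the real one and twice that value.

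If the $\theta_j$ are $\Delta$-separated modulo $2\pi$, the Montgomery–Vaughan inequality [18] gives, for $t$ ranging over any $N$ consecutive integers,

$$
\Big|\sum_t\Big|\sum_jc_je^{i\theta_jt}\Big|^2-N\|c\|^2\Big|\le\frac{2\pi}{\Delta}\|c\|^2. \tag{6}
$$

For positive integers $H,n$, let $\nu_{H,n}$ be the $n$-fold convolution of the uniform distribution on the integers of modulus at most $H/n$. It is supported in $[-H,H]$. The formula for the Dirichlet kernel gives, for $|\theta|\le\pi$,

$$
|\hat\nu_{H,n}(\theta)|\le\min\Big\{1,\frac{\pi n}{H|\theta|}\Big\}^n,\qquad
|\hat\nu_{H,n}'(\theta)|\le H\min\Big\{1,\frac{\pi n}{H|\theta|}\Big\}^{n-1}. \tag{7}
$$

**Lemma A.1.** *Let $v_t=\sum_{j=1}^Kc_je^{i\theta_jt}$ with arbitrary real $\theta_j$, and let $\|v\|^2=\sum_{t=1}^N|v_t|^2$. For $1\le t\le N$,*

$$
\text{(i)}\ \ |v_t|^2\le\frac{2KL}{N}\left(\|v\|^2+\eta N\|c\|^2\right),\qquad
\text{(ii)}\ \ |v_t|^2\le\frac{K\|v\|^2}{\min\{t,N+1-t\}}.
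$$

Part (ii) is the discrete form of a known inequality [7]. Part (i) combines shift invariance with the determinant telescoping of Lai and Wei [14].

*Proof.* Put $a_t=(e^{-i\theta_jt})_j$ and $V_n=\eta NI+\sum_{t=1}^na_ta_t^*$. Then

$$
s_n:=a_n^*V_n^{-1}a_n=\sup_{c\ne0}\frac{|v_n|^2}{\sum_{t=1}^n|v_t|^2+\eta N\|c\|^2}.
$$

A time shift preserves $\|c\|$, so $s_n$ is nonincreasing. Also $\det V_{n-1}=(1-s_n)\det V_n$. By Hadamard's inequality, for $n\le N$,

$$
ns_n\le-\sum_{j=1}^n\log(1-s_j)=\log\frac{\det V_n}{\det V_0}\le KL.
$$

This proves (i) for $t\ge N/2$, and time reversal gives the remaining $t$.

For (ii), let $n=\min\{t,N+1-t\}$. The orthogonal projector onto the span of the exponentials on $\{1,\dots,n\}$ has a diagonal entry at most $K/n$. Shift this window so that the corresponding position falls on $t$. The shifted window stays inside $[1,N]$. ∎

Both examples use

$$
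P_m(u)=2\sum_{b=1}^m\Big(1-\frac b{m+1}\Big)\cos bu.
$$

Since $P_m+1$ is the Fejér kernel, $0\le P_m(u)+1\le\min\{m+1,\pi^2/((m+1)u^2)\}$ for $|u|\le\pi$. Also $P_m(u)\ge m/2$ when $m|u|\le1$. If $T=2\pi/\psi\ge m$, these bounds give, for sums over integers and any interval $I$ of length $T$,

$$
\sum_{s\in I}|P_m(\psi s)|\le CT,\qquad \sum_{0\le s\le1/(m\psi)}P_m(\psi s)^2\ge cmT. \tag{8}
$$

It suffices to prove (3) once with $k$ and once with $kG/L$ in place of $K_*$, and then take the better example.

**A central pulse.** Since $D\ge2N$, some multiple $\psi$ of $\pi/D$ has $N\psi/2\pi\in[5/4,3/2]$. Put $t_0=\lceil N/2\rceil$ and $x_t=P_k(\psi(t-t_0))$. By (6), $x\in\mathcal S(k,1/10)$. By (8), $\|x\|_1\le CN$ and $\|x\|^2\ge ckN$.

For $N/4<|t-t_0|\le N/2$, the angle $\psi(t-t_0)$ is at least $\pi/2$ from $2\pi\mathbb Z$, so $|x_t|\le1$. Use Cauchy–Schwarz on these samples and Lemma A.1(ii) on the others. For $K=|nz(\beta)|\ge1$ this gives

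$$
|\langle x,X\beta\rangle|\le C\sqrt{KN}\,\|X\beta\|,
$$

which is (3) with $k$ in place of $K_*$. Since $L\ge\log2$, it also settles the case of bounded $G$.

**An edge pulse.** Let $G$ exceed a large constant. Put $n=\lfloor c_0G\rfloor$ and $m=\lfloor k/(5n)\rfloor\ge1$, where $c_0\le1/5$ is chosen below. Then $ckG\le mn^2\le N/200$. Take a multiple $\phi$ of $\pi/D$ with $N\phi\in[\pi/4,\pi/2]$, and now set $\psi=n^2\phi$. Its period $T=2\pi/\psi$ lies in $[4N/n^2,8N/n^2]$, so $T\ge m$.

The function $J(u)=\sin^2(n\arcsin\sqrt u)/(n^2u)$ is a polynomial of degree $n-1$. On $[0,1]$ it satisfies $0\le J(u)\le\min\{1,1/(n^2u)\}$, and $J(u)\ge4/\pi^2$ when $n^2u\le1$. Define

$$
x_{N-s}=J(\sin\phi s)^2\,P_m(\psi s),\qquad 0\le s<N.
$$

The first factor is at most $\min\{1,(T/4s)^2\}$. It is bounded below when $\psi s\le1$. Summing (8) over successive periods gives $\|x\|_1\le CT$ and $\|x\|^2\ge cmT$. Hence

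$$
\|x\|_1^2\le\frac{CN}{kG}\|x\|^2.
$$

Lemma A.1(i) now yields (3) with $kG/L$ in place of $K_*$.

It remains to check that $x\in\mathcal S(k,\mu)$. Its positive frequencies are among $b\psi+a\phi$ with $1\le b\le m$ and $|a|\le2n$. There are at most $k$ of them, all in $(0,\pi/2)$. Any complex combination of these frequencies and their negatives has the form

$$
v_t=\sum_{1\le|b|\le m}e^{ib\psi t}R_b(\phi t),
$$

where $R_b$ is a trigonometric polynomial of degree at most $2n$. Write $\|R_b\|$ for its coefficient norm.

Let $w=1_{(N/4,3N/4]}*\nu_{\lfloor N/8\rfloor,n}$. This sequence takes values in $[0,1]$, is supported in $[1,N]$, and equals $1$ on $(3N/8,5N/8]$. We expand $\sum_tw_t|v_t|^2\le\|v\|^2$.

Frequencies in clusters $b\ne b'$ differ by at least $|b-b'|\psi/2$. By (7), $|\hat w|\le N(128/(n|b-b'|))^n$ at such a difference. The cross terms therefore total at most

$$
20nN(128/n)^n\sum_b\|R_b\|^2.
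$$

For the diagonal terms, put $d=\lfloor N/(20n)\rfloor$. The interval on which $w=1$ contains $d$ disjoint arithmetic progressions, each with step $d$ and $4n+1$ terms. Along one progression, the $j$th and $j'$th points $e^{i\phi t}$ are at least $c|j-j'|/n$ apart. The corresponding Lagrange basis polynomials are bounded on the unit circle by

$$
\frac{(Cn)^{4n}}{j!\,(4n-j)!}\le e^{Cn}.
$$

Thus $\|R_b\|^2\le e^{Cn}\sum|R_b(\phi t)|^2$ on each progression. Adding over the progressions gives $\sum_tw_t|R_b(\phi t)|^2\ge e^{-Cn}N\|R_b\|^2$.

For large $n$ the diagonal terms dominate. So the real Gram matrix is at least $e^{-C_1n}NI$ for an absolute $C_1$. Choosing $c_0\le1/C_1$ gives $e^{-C_1n}\ge e^{-G}\ge\mu$, and (3) is proved.

Finally, the left side of (4) equals $\|x\|^2-2\langle x,X\beta\rangle+\|\beta\|_\eta^2$. Insert (3) and minimize over the value of $\|\beta\|_\eta$. ∎

## Appendix B: Proof of Theorem 2

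We alter the signal outside the record so that its spectrum becomes moderate and is concentrated on a small set. We then bound the effective dimension of that set and sample frequencies from it.

Let $M=2D$, and let $\mathbb G$ be the $M$ multiples of $2\pi/M$ on the circle. Normalize $\|x\|=1$ and extend $x$ to all integers by

$$
x_t=\sum_{g\in\Lambda}c_ge^{igt},\qquad \Lambda\subset\mathbb G,\qquad q=|\Lambda|\le2k\le N.
$$

Set

$$
\ell=\lceil\alpha L/24\rceil,\qquad m=\lceil2L\rceil+2,\qquad \rho=e^{-20G/N}.
$$

Then $m\le C_\alpha\ell$, $m^2e^{-m}\le C\eta$ and $m^2e^{12\ell}\le C_\alpha\eta^{-\alpha}$.

We identify $\theta$ with $z=e^{-i\theta}$. Integrals, norms and measures on the circle refer to $d\theta/2\pi$. A *cell* is an arc of length $2\pi/M$ centered at a grid point. For a function $f$, let $f^\#$ be the step function equal on each cell to the supremum of $|f|$ there. The fundamental theorem of calculus gives $\|f^\#\|\le C(\|f\|+\|f'\|/M)$.

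**Lemma B.1.** *Both $\sum_{t\le N}\rho^{N-t}|x_t|^2$ and $\sum_{t\ge1}\rho^{t-1}|x_t|^2$ are at most $2$.*

*Proof.* By time reversal it is enough to treat the first sum.

Suppose $G=k$, and let $d=\lfloor N/q\rfloor$, so that $\rho^d\le1/64$. Fix $0\le s<d$ and put $v_j=x_{N-s-jd}$. Then $\sum_{j\ge0}v_jz^j=P/R$, where $R=\prod_{g\in\Lambda}(1-e^{-igd}z)$ and $P$ is the part of $R\sum_{j<q}v_jz^j$ of degree below $q$. We have $|R|\le2^q$ on $|z|=1$ and $|R|\ge2^{-q}$ on $|z|=1/2$. Parseval's identity gives

$$
\sum_{j\ge0}4^{-j}|v_j|^2\le16^q\sum_{j<q}|v_j|^2,\qquad\text{hence}\qquad \sum_{j\ge q}64^{-j}|v_j|^2\le\sum_{j<q}|v_j|^2.
$$

The terms with $j<q$ are distinct samples in $[1,N]$. Summing over $s$ proves the claim.

Suppose $G=\log(1/\mu)$. Then $\|c\|^2\le1/(\mu N)$. Testing the Gram matrix on the difference of two atoms shows that $\Lambda$ is $\sqrt\mu/N$-separated. By (6), every block of $N$ samples has energy at most $8\mu^{-3/2}$. The $j$th block before the record has weights at most $\mu^{20j}$, and summing over $j\ge1$ gives less than $1$. ∎

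**Generating functions.** Define

$$
Y_0=\sum_{t=1}^Nx_tz^t,\qquad Y_+=\sum_{t>N}x_tz^t,\qquad Y_-=\sum_{t\le0}x_tz^t.
$$

The last two series converge for $|z|<1$ and $|z|>1$, respectively. Summing geometric series shows that they continue to rational functions with at most simple poles at $\Lambda$, and that $Y_-+Y_0+Y_+=0$. Let

$$
A(z)=\prod_{g\in\Lambda}\sqrt\rho\,\frac{1-e^{ig}z}{1-\rho e^{ig}z}.
$$

Each factor has modulus $1$ on $|z|=\rho^{-1/2}$, so $|A|\le1$ inside that circle.

The function $Q_+=z^{-N}Y_+A$ is analytic for $|z|<1/\rho$. On $|z|=\rho^{-1/2}$ its modulus is $|\sum_{t\le N}x_tz^{t-N}|$. By Lemma B.1, its Taylor coefficients satisfy $\sum_n\rho^{-n}|Q_{+,n}|^2\le2$. On the unit circle it follows that $\|Q_+\|\le C$ and $\|Q_+'\|\le CN$.

The same argument applies to $Q_-=zA\sum_{t\le0}\bar x_tz^{-t}$, using the second sum in Lemma B.1. Put $U=Y_0^\#+Q_+^\#+Q_-^\#$. On the unit circle,

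$$
|Y_0|\le U,\qquad |AY_\pm|\le U,\qquad \|U\|\le C. \tag{9}
$$

**An analytic cutoff.** Choose $r\in(0,1)$ with $(1-r)^2/(4r)=(\ell/M)^2$. As $A$ has no zeros in the open unit disc, we may define

$$
W(z)=A(rz)^{1/\ell},\qquad W(0)>0.
$$

This function is analytic and bounded by $1$ for $|z|<1/r$. Cutoffs built from outer functions are a standard device in the interpolation of Hardy spaces, associated with Bourgain and Kislyakov [15]. Let $\delta(\theta)=\min\{1,M\operatorname{dist}(\theta,\Lambda)\}$.

**Lemma B.2.** *On the unit circle, $|W'|\le M/(2\ell)$ and $|W|^\ell|Y_\pm|\le e^{\pi\ell}U/\delta$. Moreover, writing $W=\sum_nW_nz^n$,*

$$
\int|1-W|^2\le\frac{20qG}{N\ell},\qquad \sum_nn|W_n|^2\le\frac q\ell. \tag{10}
$$

*Proof.* The derivative bound is Cauchy's estimate, since $1/r-1\ge2\ell/M$.

Put $s_g=|\sin((\theta-g)/2)|$. The identity $|1-ue^{ig}z|^2=(1-u)^2+4us_g^2$, for real $u$, gives

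$$
\left|\frac{A(rz)}{A(z)}\right|^2\le\prod_{g\in\Lambda}\left(1+\frac{\ell^2}{M^2s_g^2}\right).
$$

The grid point nearest to $\theta$, if it belongs to $\Lambda$, contributes at most $(1+\pi\ell)^2/\delta^2$. The other grid points can be labeled by integers $j\ge1$, at most two per label, so that $Ms_g\ge j$. They contribute at most

$$
\prod_{j\ge1}(1+\ell^2/j^2)^2=\Big(\frac{\sinh\pi\ell}{\pi\ell}\Big)^2.
$$

Hence $|A(rz)/A(z)|\le e^{\pi\ell}/\delta$, and (9) gives the second claim.

Next, $\int|1-W|^2\le2(1-W(0))$ and $W(0)=\rho^{q/(2\ell)}$. This proves the first part of (10). Finally, $A(rz)$ takes each value at most $q$ times. Changing variables in the area integral,

$$
\sum_nn|W_n|^2=\frac1\pi\iint_{|z|<1}|W'|^2\le\frac q{\pi\ell^2}\iint_{|u|<1}|u|^{2/\ell-2}=\frac q\ell.\qquad∎
$$

**Candidate frequencies.** Put $\tau=e^{-m/\ell}/8\ge c_\alpha$ and $\Delta=300m/M$. Define

$$
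E=\{\theta:|1-W|>\tau\},\qquad S_1=\{g\in\mathbb G:\operatorname{dist}(g,E)\le\Delta\},\qquad S=\Lambda\cup S_1.
$$

Let $u_g=(e^{igt}/\sqrt N)_{t=1}^N$, $p=N/M$ and $T_S=p\sum_{g\in S}u_gu_g^*$. For $v\in\mathbb C^N$ write $f=\sum_{t=1}^Nv_tz^t$, so that

$$
\|f\|_S^2:=\frac1M\sum_{g\in S}|f(g)|^2=v^*T_Sv.
$$

We need a localized sampling formula. Let $H=\lfloor M/4\rfloor$, $\chi=1_{[1-H,N+H]}*\nu_{H,m+1}$ and $\kappa=\sum_t\chi_tz^t$. Since $M\ge4N$, the sequence $\chi$ equals $1$ on $[1,N]$ and vanishes on the translates of $[1,N]$ by nonzero multiples of $M$. Therefore

$$
f(\theta)=\frac1M\sum_{g\in\mathbb G}f(g)\kappa(\theta-g),\qquad f(g)=\int\kappa(g-\theta)f(\theta). \tag{11}
$$

Let $\gamma(\theta)=\min\{1,(32\pi m/(M|\theta|))^m\}$, where $|\theta|$ is distance to $0$ on the circle. By (7), $|\kappa|+|\kappa'|/M\le CM\gamma(\theta)$ at all points within $2\pi/M$ of $\theta$. Both $M\int\gamma$ and $\sum_g\gamma(\theta-g)$ are at most $Cm$. When restricted to distances exceeding $\Delta$, both are at most $Cme^{-m}$.

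Put $V=f^\#+(f')^\#/M$. By (11), $V(\theta)\le C\sum_g\gamma(\theta-g)|f(g)|$. For $\theta\in E$, all $g\notin S_1$ are farther than $\Delta$ from $\theta$. Apply Cauchy–Schwarz separately to the terms in and out of $S_1$, and use $\|f\|_{\mathbb G}=\|v\|$. This gives the second bound in

$$
\|V\|\le C\|v\|,\qquad \|V1_E\|\le Cm\left(\|f\|_S+e^{-m}\|v\|\right). \tag{12}
$$

The first bound holds because $f$ has degree at most $N\le M$.

**Lemma B.3.** $x^*(T_S+\eta I)^{-1}x\le C_\alpha\eta^{-\alpha}$.

*Proof.* We use the maximally flat polynomial of [19],

$$
\Phi(u)=\sum_{j=\ell}^{2\ell-1}\binom{2\ell-1}{j}u^j(1-u)^{2\ell-1-j}.
$$

For $|u|\le1$, the binomial theorem gives $|\Phi(u)|\le(8|u|)^\ell$ and $|1-\Phi(u)|\le(8|1-u|)^\ell$.

Let $\varepsilon=e^{-2m}$ and $\Psi=(1-z^M)/(1+\varepsilon-z^M)$. On the circle, $|\Psi|\le1$ and $|\Psi|/\delta\le\min\{1/\delta,1/\varepsilon\}$. So the average of $|\Psi|/\delta$ over any cell is at most $Cm$. The average of $|1-\Psi|^2$ over any cell is $\varepsilon^2/((1+\varepsilon)^2-1)\le\varepsilon$.

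Define

$$
b=Y_0+\Phi(W)\Psi\,Y_++\overline{\Phi(W)\Psi}\,Y_-.
$$

The zeros of $\Psi$ cancel the poles on the circle. The second term contains only powers $z^t$ with $t>N$, and the third only powers with $t\le0$. Hence $v^*x=\int b\bar f$. Lemma B.2 and $8e^\pi<e^6$ give

$$
|b|\le Ce^{6\ell}\,U\,(1+|\Psi|/\delta). \tag{13}
$$

Outside $E$ we have $|W|\ge1/2$ and $|1-\Phi(W)|\le e^{-m}$. Subtracting $Y_0+Y_++Y_-=0$ from $b$ gives

$$
|b|\le Ce^{6\ell}\,(e^{-m}+|1-\Psi|)\,U/\delta\qquad\text{outside }E. \tag{14}
$$

Let $f_0$ equal $f(g)$ on the cell of each $g\in\Lambda$, and zero elsewhere. Then $\|f_0\|\le\|f\|_S$ and $|f-f_0|\le\pi\delta V$. The functions $U$, $V$ and $f_0$ are constant on cells. So (9), (13) and (14) yield

$$
\begin{aligned}
\int|b||f_0|&\le Cme^{6\ell}\|f\|_S,\\
\int_E|b||f-f_0|&\le Ce^{6\ell}\|V1_E\|,\\
\int_{E^c}|b||f-f_0|&\le Ce^{6\ell}e^{-m}\|V\|.
\end{aligned}
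$$

Adding these and using (12), we obtain $|v^*x|^2\le Cm^2e^{12\ell}\,v^*(T_S+\eta I)v$. Take $v=(T_S+\eta I)^{-1}x$. ∎

For a positive semidefinite matrix $T$, let $\operatorname{df}(T)=\operatorname{tr}\,T(T+\eta I)^{-1}$ be its ridge degrees of freedom. Since inversion reverses the semidefinite order, $\operatorname{df}$ is monotone and subadditive. It is also at most $\min\{\operatorname{rank}T,\operatorname{tr}T/\eta\}$.

**Lemma B.4.** $\operatorname{tr}T_S+\operatorname{df}(T_S)\le C_\alpha K_*$.

*Proof.* For a weight $w$, let $T[w]$ be the Toeplitz matrix with $v^*T[w]v=\int w|f|^2$. Its trace is $N\int w$. We use the strong Szegő theorem in its monotone form [16, Chapter 6]: for every smooth real $h$ and every $N$,

$$
\log\det T[e^h]\le N\int h+\sum_{n\ge1}n|\hat h_n|^2. \tag{15}
$$

Let $E'$ be the set of points within $2\Delta$ of $E$. It contains the cells of $S_1$, so $|S_1|/M\le|E'|$. The second identity in (11) and Cauchy–Schwarz give $T_{S_1}\preceq T[w]$, where

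$$
w(\theta)=Cm\sum_{g\in S_1}\gamma(\theta-g).
$$

The bounds on $\gamma$ imply $w\le Cm^2$ and

$$
\int_{(E')^c}w\le Cm^2e^{-m}|S_1|/M\le C\eta|E'|.
$$

It follows that

$$
\operatorname{tr}T_S+\operatorname{df}(T_S)\le2q+CN|E'|+\operatorname{df}(T[w1_{E'}]). \tag{16}
$$

Regard $W$ as a function of $\theta$, and put

$$
h(\theta)=C_\alpha m\sum_{|j|\le j_0}|1-W(\theta+j\tau\ell/M)|^2,\qquad j_0=\Big\lceil\frac{2\Delta M}{\tau\ell}\Big\rceil\le C_\alpha.
$$

For $\theta\in E'$, one of the shifted points is within $\tau\ell/M$ of $E$. At that point $|1-W|\ge\tau/2$, by the derivative bound in Lemma B.2. We can therefore choose the constant in $h$ so that $h\ge m$ on $E'$ and $e^h\ge1+e^mw1_{E'}/\eta$ everywhere.

By (10), $N\int h\le C_\alpha mqG/\ell$, and hence $N|E'|\le C_\alpha qG/\ell$. To bound the last term of (15), recall that

$$
\sum_n|n||\hat h_n|^2=\iint\frac{|h(\theta)-h(\theta')|^2}{|e^{i\theta}-e^{i\theta'}|^2}.
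$$

The same identity holds for $W$, and $u\mapsto|1-u|^2$ is $4$-Lipschitz on the unit disc. So (10) bounds this sum by $C_\alpha m^2q/\ell$.

Finally, $s/(1+s)\le m^{-1}\log(1+e^ms)$ for all $s\ge0$. This follows from concavity when $s\le1$ and is immediate when $s\ge1$. Apply it to the eigenvalues of $T[w1_{E'}]/\eta$ and use (15):

$$
\operatorname{df}(T[w1_{E'}])\le\frac1m\log\det T[e^h]\le C_\alpha\Big(\frac{qG}\ell+\frac{qm}\ell\Big)\le C_\alpha K_*.
$$

Substitution in (16) proves the lemma. ∎

**Selecting the frequencies.** The last step is regularized determinantal sampling, as in [17]. We include the calculation. Let $J$ contain each $g\in S$ independently with probability $p$, and put $H_J=\eta I+\sum_{g\in J}u_gu_g^*$. For any fixed matrix $B$, the determinant of $H_J+B$ is affine in each inclusion indicator. Thus

$$
\mathbb E\det(H_J+B)=\det(T_S+\eta I+B).
$$

Reweight the law of $J$ by $\det H_J/\det(T_S+\eta I)$, and mark the new law by a tilde. Taking $B=xx^*$, the matrix determinant lemma gives

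$$
\tilde{\mathbb E}\,x^*H_J^{-1}x=x^*(T_S+\eta I)^{-1}x.
$$

Fixing one indicator at $1$ gives, in the same way,

$$
\tilde{\mathbb P}(g\in J)=p\left[1+(1-p)u_g^*(T_S+\eta I)^{-1}u_g\right].
$$

So $\tilde{\mathbb E}|J|\le\operatorname{tr}T_S+\operatorname{df}(T_S)$. By Markov's inequality and Lemmas B.3 and B.4, some $J$ satisfies both $|J|\le C_\alpha K_*$ and

$$
\min_c\Big\{\Big\|x-\sum_{g\in J}c_gu_g\Big\|^2+\eta\|c\|^2\Big\}=\eta\,x^*H_J^{-1}x\le C_\alpha\eta^{1-\alpha}.
$$

The real part of the minimizing sum is $X\beta$, with $|nz(\beta)|\le|J|$ and $N\|\beta\|^2\le2\|c\|^2$. Since $x$ is real, (5) follows. ∎

## Appendix C: Proof of Theorem 3

Rescale so that $\sigma=1$, and write $\hat K=|nz(\hat\beta)|$. Let $\Pi_J$ be the orthogonal projector onto the atoms of a frequency set $J$. Its rank is at most $2|J|$, so $\mathbb E\exp(\|\Pi_Je\|^2/4)\le2^{|J|}$. A union bound shows that, with probability at least $1-1/D$,

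$$
\|\Pi_Je\|^2\le20|J|\log D\qquad\text{for all }J.
$$

We work on this event.

**(i)** This is the usual oracle argument. Fix $\beta$, let $K=|nz(\beta)|$, and let $J$ be the union of the two supports. Then

$$
\begin{aligned}
2\langle e,X(\hat\beta-\beta)\rangle&\le4\|\Pi_Je\|^2+\tfrac14\|X(\hat\beta-\beta)\|^2\\
&\le\tfrac12\lambda^2(\hat K+K)+\tfrac12\|X\hat\beta-x\|^2+\tfrac12\|X\beta-x\|^2.
\end{aligned}
$$

Inserting this into $F(\hat\beta)\le F(\beta)$ gives

$$
\|X\hat\beta-x\|^2+\lambda^2\hat K\le3\left(\|X\beta-x\|^2+\eta N\|\beta\|^2+\lambda^2K\right). \tag{17}
$$

This derivation is also valid for $\eta=0$. Part (i) follows by taking $\beta$ from Theorem 2.

**(ii)** Take $x$ from Theorem 1, scaled so that $\|x\|^2=c_1K_*\log N$. The constant $c_1\le1$ will depend only on $a$. Since $K_*\le CkG$, we have $\|x\|^2\le CN^{1-1/a}\log N$.

Suppose that a minimizer, for some $\lambda$ and some ridge level in $[\eta,1]$, has $\|X\hat\beta-x\|\le\|x\|/2$. Then

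$$
\langle x,X\hat\beta\rangle\ge\|x\|^2/2,\qquad \|X\hat\beta\|\le2\|x\|. \tag{18}
$$

Put $\lambda_0^2=(\log N)/(160a)$. We derive a contradiction in each of two cases.

*Case $\lambda\ge\lambda_0$.* Comparison with $\beta=0$ gives

$$
\begin{aligned}
\|\hat\beta\|_\eta^2+\lambda^2\hat K\le2\langle y,X\hat\beta\rangle&\le4\|x\|^2+4\|x\|\sqrt{20a\hat K\log N}\\
&\le C_a\|x\|^2+\tfrac12\lambda^2\hat K.
\end{aligned}
$$

So $\|\hat\beta\|_\eta^2\le C_a\|x\|^2$ and $\hat K\le C_ac_1K_*$. Now (3) and (18) imply $1/4\le C_ac_1$, which fails for small $c_1$.

*Case $\lambda<\lambda_0$.* Let $\psi$ be the spacing of the central pulse in Appendix A. Let $Z$ have the columns $\cos(b\psi t)/\sqrt N$ for $1\le b\le N/4$. By (6), the eigenvalues of $Z^TZ$ lie in $[1/10,1]$. Put

$$
w=Z^Ty,\qquad s=\sqrt2\,\lambda_0,\qquad \Xi^2=\sum_b(|w_b|-s)_+^2.
$$

Each $w_b$ is Gaussian with variance at least $1/10$. Whatever its mean, $\mathbb P(|w_b|\ge s+1)\ge ce^{-20s^2}$. Hence $\mathbb E\,\Xi^2\ge cN^{1-1/(4a)}$.

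The variable $\Xi$ is a $1$-Lipschitz function of $e$, so its variance is at most $1$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, for $N\ge N_0(a)$ and with probability at least $1-CN^{-1/2}$,

$$
\Xi^2\ge cN^{1-1/(4a)}\qquad\text{and}\qquad\|y\|^2\le CN.
$$

This event does not depend on the tuning parameters.

Give column $b$ of $Z$ the coefficient $w_b/2$ if $|w_b|>s$, and zero otherwise. As $\|Z\|\le1$ and the ridge level is at most $1$, the resulting $\beta$ satisfies

$$
\|y\|^2-F(\beta)\ge\sum_{|w_b|>s}(w_b^2/2-\lambda^2)\ge\Xi^2/2.
$$

On the other hand, $\|y\|^2-F(\hat\beta)\le2\|y\|\|X\hat\beta\|$. Since $F(\hat\beta)\le F(\beta)$, we obtain $\|X\hat\beta\|^2\ge cN^{1-1/(2a)}$. For large $N$ this exceeds $4\|x\|^2$, contrary to (18). ∎
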